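\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\B{\mathbb B}
\def\ox{\bar x}\def\oy{\bar y}\def\oz{\bar z}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}\def\ph{\varphi}
\def\sub{\partial}\def\Lm{\Lambda}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\prox}{prox}

\begin{document}
\begin{center}
{\Large\bf Stabilized SQP Method for Composite Optimization Problems\\[.5ex] under a Noncontractibility Condition}
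\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study the local convergence of the stabilized sequential quadratic programming method for composite problems with convex modeling functions. The second-order sufficient condition says that the set of unit critical directions of nonpositive curvature is empty. We show that it is enough for this set to be \emph{noncontractible}. For every convex piecewise linear-quadratic modeling function, the method is well defined and converges superlinearly near every noncritical multiplier with this property. No constraint qualification, polyhedrality, or relative interior condition is needed. The new condition is also necessary when the Hessian of the Lagrangian has at most one negative eigenvalue on the span of the critical directions. It can be dropped if small errors are allowed in the subproblems. With an error bound in place of noncriticality, the analysis extends to nonpolyhedral problems, including semidefinite programs with nonunique multipliers.\par}

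\section{Introduction}

This paper concerns the local behavior of the stabilized sequential quadratic programming (sSQP) method for the composite problem
\begin{equation}\label{comp}
\mathop{\rm minimize}_{x\in\R^n}\ \ph(x)+g(\Phi(x)),
\end{equation}
where $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are of class $\mathcal C^2$ and the modeling function $g:\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous (lsc), and convex. Our leading case is that of a convex piecewise linear-quadratic (CPLQ) function $g$, whose domain is a finite union of polyhedra on each of which $g$ is a polynomial of degree at most two. This covers nonlinear programs (NLPs), minimax problems, and $\ell_1$ regularization. Indicator functions of second-order and semidefinite cones form a second class of examples.

With $L(x,y):=\ph(x)+\la y,\Phi(x)\ra$, the KKT system of \eqref{comp} is
\begin{equation}\label{kkt}
\nabla_xL(x,y)=0,\qquad y\in\sub g(\Phi(x)).
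\end{equation}
Given an iterate $(x,y)$ and a parameter $\sigma>0$ of the order of its KKT residual, the sSQP method moves to a nearby solution $(s,q)$ of
\begin{equation}\label{ssqp}
\begin{cases}
0=\nabla\ph(x)+\nabla^2_{xx}L(x,y)(s-x)+\nabla\Phi(x)^*q,\\
q\in\sub g\big(\Phi(x)+\nabla\Phi(x)(s-x)-\sigma(q-y)\big).
\end{cases}
\end{equation}

Wright \cite{Wr} proposed the method for NLPs with nonunique multipliers. After the work of Hager \cite{Hag} and Fischer \cite{Fi}, Fern\'andez and Solodov \cite{FS} proved superlinear convergence under the second-order sufficient condition (SOSC) alone. Izmailov and Solodov \cite{IS} replaced the SOSC by noncriticality of the multiplier for equality constraints. They also showed that, with inequalities, noncriticality does not make \eqref{ssqp} solvable. For general convex constraints, Yamakawa \cite{Ya} assumes a second-order sufficient condition and a qualification condition that forces a unique multiplier.

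The closest work is that of Hang and Sarabi \cite{HS}. For CPLQ $g$, their Theorem~5.4 gives local superlinear convergence near a solution $(\ox,\oy)$ of \eqref{kkt} in two cases:
\begin{itemize}
\item[(H1)] the SOSC holds at $(\ox,\oy)$;
\item[(H2)] $g$ is polyhedral, $\oy$ is noncritical, and $\oy\in\ri\sub g(\Phi(\ox))$.
\end{itemize}
Their Examples~4.4 and 4.5 show that neither the relative interior condition nor polyhedrality can simply be deleted from (H2). More recently, Wu, Wang, and Hu \cite[Proposition~2.1]{WWH} bounded the length of all nearby sSQP steps for NLPs under a primal error bound. For the existence of a step, they still need the SOSC, or noncriticality with equality constraints only.

We explain both the positive results and the counterexamples through the topology of the compact set
\begin{equation}\label{Gam}
\Gamma:=\big\{u~\big|~\|u\|=1,\ \la\nabla^2_{xx}L(\ox,\oy)u,u\ra+{\rm d}^2g(\Phi(\ox),\oy)(\nabla\Phi(\ox)u)\le0\big\},
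\end{equation}
where ${\rm d}^2g$ is the second subderivative. Under (H1) this set is empty, and under (H2) it is symmetric about the origin. In both cases it is not contractible (contractible sets are nonempty by definition). In the two counterexamples of \cite{HS} it is a single point.

Our contributions are threefold. First, for every CPLQ $g$ we prove local superlinear convergence whenever $\oy$ is noncritical and $\Gamma$ is not contractible. This contains both cases of \cite[Theorem~5.4]{HS}, and it applies at minimizers where no multiplier satisfies (H1) or (H2). Second, we show that the condition on $\Gamma$ is necessary for every such problem whose Lagrangian Hessian has at most one negative eigenvalue on the span of the critical directions. We also show that an inexact method needs no condition on $\Gamma$. Third, our existence proof does not use the reduction lemma for CPLQ functions, which is the obstacle to nonpolyhedral problems pointed out in \cite[Section~6]{HS}. For semidefinite programs with Lipschitz Hessians, for instance, we obtain quadratic convergence near \emph{every} noncritical multiplier as soon as \emph{some} multiplier is strictly complementary.

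Section~\ref{sec:pre} collects notation, properties of modeling functions, and estimates for one step. Section~\ref{sec:ess} proves that \eqref{ssqp} is solvable under the condition on $\Gamma$. Section~\ref{sec:iness} examines what happens without it. The convergence results, Theorem~\ref{thm:main} and its corollaries, are in Section~\ref{sec:conv}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We fix a solution $(\ox,\oy)$ of \eqref{kkt} and put
\[
\oz:=\Phi(\ox),\quad B:=\nabla\Phi(\ox),\quad H:=\nabla^2_{xx}L(\ox,\oy),\quad \Lm:=\{y\in\sub g(\oz)~|~B^*y=B^*\oy\}.
\]
Thus $\Lm$ is the set of Lagrange multipliers at $\ox$. Pairs carry the norm $\|x\|+\|y\|$. We write $\B$ for the closed unit ball and $\B_\ve$ for the closed ball of radius $\ve$ around $(\ox,\oy)$. A star denotes a transpose, a polar cone, or a convex conjugate, and $P_S$ is the projection onto $S$. The letter $C$ denotes positive constants that do not depend on the points considered and may change from line to line.

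We fix a continuous, concave, nondecreasing modulus of continuity $\omega$ for $\nabla^2\ph$ and $\nabla^2\Phi$ near $\ox$, with $\omega(0)=0$ and $\omega(t)\ge t$. Then $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. When these Hessians are locally Lipschitz, we take $\omega$ linear.

The Moreau envelope of $f$ is $e_\sigma f(w):=\inf_v\{f(v)+\frac1{2\sigma}\|v-w\|^2\}$. If $f$ is proper, lsc, and convex, then $e_\sigma f$ is convex and differentiable, and
\begin{equation}\label{mor}
\eta=\nabla e_\sigma f(w)\iff\eta\in\sub f(w-\sigma\eta),\quad\text{in which case}\quad e_\sigma f(w)=f(w-\sigma\eta)+\tfrac\sigma2\|\eta\|^2.
\end{equation}
Suppose that proper lsc convex functions $f_k$ epi-converge to a proper function $f$. Then $\sub f_k\to\sub f$ graphically by Attouch's theorem \cite[Theorem~12.35]{RW}, and $f_k^*$ epi-converges to $f^*$ by \cite[Theorem~11.34]{RW}. If $f_k$ and $f$ are also finite and differentiable, then $f_k\to f$ and $\nabla f_k\to\nabla f$ uniformly on bounded sets; see \cite[Theorem~7.17]{RW} and \cite[Theorem~25.7]{Ro70}.

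\subsection{Variational Properties of Modeling Functions}

For $t>0$ define
\[
h_t(w):=\frac{g(\oz+tw)-g(\oz)-t\la\oy,w\ra}{t^2},\qquad h(w):=\liminf_{t\searrow0,\ w'\to w}h_t(w').
\]
Each $h_t$ is convex and nonnegative, with $h_t(0)=0$. The function $h=\frac12{\rm d}^2g(\oz,\oy)$ is lsc, nonnegative, and positively homogeneous of degree two, with $h(0)=0$. We use the following variant of parabolic regularity (cf.\ \cite[Definition~13.65]{RW}):
\begin{equation}\label{reg}
\text{for each } w\in\dom h \text{ there are } w_t=w+O(t) \text{ with } h_t(w_t)\to h(w) \text{ as } t\searrow0.
\end{equation}
Under \eqref{reg}, $h_t$ epi-converges to $h$. Hence $h$ is convex, and $\sub h$ is the graphical derivative $D(\sub g)(\oz,\oy)$ by \cite[Theorem~13.40]{RW}. Set
\[
p(u):=h(Bu),\qquad Q(u):=\tfrac12\la Hu,u\ra+p(u),\qquad \sub Q(u):=Hu+\sub p(u).
\]
The elements of $\dom Q$ are the \emph{critical directions}, and $\Gamma=\{u~|~\|u\|=1,\ Q(u)\le0\}$. The SOSC means $\Gamma=\emptyset$. The multiplier $\oy$ is \emph{noncritical} if $0\in Hu+B^*\sub h(Bu)$ holds only for $u=0$.

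We call $g$ \emph{reducible} at $\oz$ if $g(z)=g(\oz)+\vartheta(\Xi(z))$ near $\oz$, where $\vartheta$ is proper, lsc, and sublinear, $\Xi$ is $\mathcal C^2$, $\Xi(\oz)=0$, and $J:=\nabla\Xi(\oz)$ is surjective; cf.\ \cite{Sh}. Polyhedral functions are reducible. So are the indicators of $\mathcal C^2$-cone reducible sets \cite[Section~3.4.4]{BS}, such as products of polyhedral, second-order, and semidefinite cones. For reducible $g$ we have $\sub g(z)=\nabla\Xi(z)^*\sub\vartheta(\Xi(z))$ near $\oz$ by \cite[Exercise~10.7]{RW}. In particular, $\oy=J^*\bar\mu$ for a unique $\bar\mu\in\sub\vartheta(0)$. The next facts are essentially known, and we include a short proof.

\begin{Proposition}\label{prop:reg}
Condition \eqref{reg} holds if $g$ is CPLQ or reducible at $\oz$. In the first case $h$ is CPLQ. In the second case
\begin{equation}\label{hred}
h(w)=\tfrac12\la Gw,w\ra+\delta_K(w),\quad\text{where } G:=\nabla^2\la\bar\mu,\Xi\ra(\oz),\ \ K:=N_{\sub g(\oz)}(\oy).
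\end{equation}
\end{Proposition}

\begin{proof}
If $g$ is CPLQ, then so is $h$, and for each $w\in\dom h$ we have $h_t(w)=h(w)$ for small $t$; see \cite[Proposition~13.9]{RW}.

Let $g$ be reducible and put $\vartheta_0:=\vartheta-\la\bar\mu,\cdot\ra\ge0$. Since $\vartheta_0(Jw)=\sup_{y\in\sub g(\oz)}\la y-\oy,w\ra$, we have $\vartheta_0(Jw)=0$ exactly when $w\in K$. As $t\searrow0$ and $w'\to w$,
\[
h_t(w')=t^{-1}\vartheta_0\big(t^{-1}\Xi(\oz+tw')\big)+\tfrac12\la Gw,w\ra+o(1).
\]
This gives ``$\ge$'' in \eqref{hred}. For $w\in K$, surjectivity of $J$ yields $w_t=w+O(t)$ with $\Xi(\oz+tw_t)=tJw$. Then $h_t(w_t)\to\frac12\la Gw,w\ra$, which proves \eqref{hred} and \eqref{reg}.
\end{proof}

The residual of \eqref{kkt} is the locally Lipschitz function
\[
r(x,y):=\|\nabla_xL(x,y)\|+\|\Phi(x)-\prox_g(\Phi(x)+y)\|.
\]
We consider a primal and a primal-dual error bound, each required for some $\tau>0$ and all $(x,y)$ near $(\ox,\oy)$:
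\begin{align}
\|x-\ox\|&\le\tau\,r(x,y),\label{peb}\\
\|x-\ox\|+\dist(y,\Lm)&\le\tau\,r(x,y).\label{eb}
\end{align}
The following is due to Sarabi \cite[Theorem~3.6, Propositions~3.8 and 3.9]{Sa}; see also \cite[Theorem~4.2]{HS}.

\begin{Theorem}\label{thm:sar}
Let $g$ be CPLQ. Then $\oy$ is noncritical if and only if \eqref{eb} holds. The SOSC implies both properties.
\end{Theorem}

\subsection{Estimates for One sSQP Step}

Throughout, the stabilization parameter $\sigma=\sigma(x,y)$ satisfies
\begin{equation}\label{sig}
\kappa_1r(x,y)\le\sigma(x,y)\le\kappa_2r(x,y)
\end{equation}
near $(\ox,\oy)$, with constants $\kappa_1,\kappa_2>0$. Under \eqref{eb}, this is equivalent to the requirement on $\sigma$ in \cite{HS}. For $(x,y)$ with $\sigma>0$, consider the smooth model
\[
\psi(s):=\la\nabla\ph(x),s-x\ra+\tfrac12\la\nabla^2_{xx}L(x,y)(s-x),s-x\ra+e_\sigma g\big(\Phi(x)+\nabla\Phi(x)(s-x)+\sigma y\big).
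\]
With each $s$ we associate
\begin{equation}\label{qz}
q:=\nabla e_\sigma g\big(\Phi(x)+\nabla\Phi(x)(s-x)+\sigma y\big),\quad z:=\Phi(x)+\nabla\Phi(x)(s-x)-\sigma(q-y).
\end{equation}
By \eqref{mor}, this $q$ is the unique solution of the inclusion in \eqref{ssqp}, so $q\in\sub g(z)$. The right-hand side of the equation in \eqref{ssqp} equals $\nabla\psi(s)$.

Let $\theta:\R_+\to\R_+$ satisfy $\theta(t)\to0$ as $t\searrow0$. We call $(s,q)$, with $q$ from \eqref{qz}, a \emph{$\theta$-step} from $(x,y)$ if $\|\nabla\psi(s)\|\le\theta(\sigma)\sigma$. For $\theta=0$ these are the solutions of \eqref{ssqp}, which we call \emph{exact steps}.

\begin{Lemma}\label{lem:step}
There is $\ve_0\in(0,1]$ with the following property. Let $(x,y),(s,q)\in\B_{\ve_0}$, where $\sigma>0$ and $q$ is given by \eqref{qz}, and put $r_+:=r(s,q)$. Then
\begin{equation}\label{st0}
r_+\le\|\nabla\psi(s)\|+C\big(\omega(\|s-x\|)+\|q-y\|\big)\|s-x\|+\sigma\|q-y\|.
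\end{equation}
If \eqref{peb} holds, then for every $\hat y\in\Lm$ we also have
\begin{align}
r_+&\le2\|\nabla\psi(s)\|+C\sigma\big(\omega(\|x-\ox\|)+\|q-y\|\big),\label{st1}\\
\sigma\la q-\hat y,q-y\ra&\le Cr_+^2+C\|x-\ox\|(\sigma+r_+)\|q-\hat y\|.\label{st2}
\end{align}
\end{Lemma}

\begin{proof}
We have
\[
\nabla_xL(s,q)-\nabla\psi(s)=\int_0^1\big[\nabla^2_{xx}L(x+t(s-x),q)-\nabla^2_{xx}L(x,y)\big](s-x)\,dt.
\]
Since $z=\prox_g(z+q)$ and $I-\prox_g$ is nonexpansive,
\[
\|\Phi(s)-\prox_g(\Phi(s)+q)\|\le\|\Phi(s)-z\|\le C\|s-x\|^2+\sigma\|q-y\|.
\]
These two relations give \eqref{st0}.

Assume \eqref{peb}. Then $a:=\|s-\ox\|\le\tau r_+$ and $b:=\|x-\ox\|\le C\sigma$. Since $\omega(a+b)(a+b)\le4\omega(a)a+4\omega(b)b$, the middle term in \eqref{st0} is at most
\[
C(\omega(a)+\|q-y\|)r_++C(\omega(b)+\|q-y\|)\sigma.
\]
For small $\ve_0$ the first summand is at most $r_+/2$, and \eqref{st1} follows.

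Finally, Taylor's formula and the identity $B^*(q-\hat y)=\nabla_xL(\ox,q)$ give
\begin{equation}\label{st3}
z-\oz=B(s-\ox)+\rho-\sigma(q-y)\ \text{ with } \|\rho\|\le Cb(a+b),\qquad \|B^*(q-\hat y)\|\le Cr_+.
\end{equation}
Inserting these into the monotonicity inequality $\la q-\hat y,z-\oz\ra\ge0$ proves \eqref{st2}.
\end{proof}

\section{Solvability of Subproblems at Essential Multipliers}\label{sec:ess}

In this section we prove that exact steps exist. We rescale the subproblems so that they epi-converge to $Q$, and then show that the stationary point of $Q$ at the origin survives the approximation. We first state the condition on $\Gamma$ in a form suited to arbitrary compact sets.

\begin{Definition}\label{def:ess}
The multiplier $\oy$ is \emph{inessential} if $\Gamma\neq\emptyset$ and, for every open set $U\subset\R^n$ containing $\Gamma$, the inclusion $\Gamma\to U$ is homotopic to a constant map. Otherwise $\oy$ is \emph{essential}.
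\end{Definition}

\begin{Remark}\label{rem:ess}
(a) If $\Gamma$ is empty or disconnected, then $\oy$ is essential. In the second case, take for $U$ a union of two disjoint open sets that both meet $\Gamma$.

(b) Suppose that $\Gamma$ is semialgebraic, as it is for CPLQ $g$. Then $\Gamma$ is triangulable \cite[Theorem~9.2.1]{BCR}, and hence a retract of an open neighborhood \cite[Theorem~A.7]{Hat}. Therefore \emph{$\oy$ is essential if and only if $\Gamma$ is not contractible}.

(c) If $\Gamma$ is semialgebraic and $\Gamma=-\Gamma$, then $\oy$ is essential. Otherwise the map $u\mapsto-u$ would have a fixed point in $\Gamma$ by the Lefschetz theorem \cite[Theorem~2C.3]{Hat}.
\end{Remark}

The next result is the topological part of the argument. It uses the classical deformation technique of critical point theory. The stability of the homotopy type of sublevel sets under variational convergence was studied by Degiovanni \cite{De}. In complementarity theory, a nonzero degree plays a similar role \cite[Chapter~6]{CPS}.

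\begin{Proposition}\label{prop:top}
Assume that \eqref{reg} holds, that $\oy$ is essential, and that $0\in\sub Q(u)$ only for $u=0$. Let $a_k\to0$, let symmetric matrices $H_k$ converge to $H$, and let proper lsc convex functions $p_k$ epi-converge to $p$. Then for all large $k$ there is $u\in\B$ with
\begin{equation}\label{incl}
0\in a_k+H_ku+\sub p_k(u).
\end{equation}
\end{Proposition}

\begin{proof}
If $\Gamma=\emptyset$, put $U:=\emptyset$. Otherwise choose an open $U\supset\Gamma$ such that $\Gamma\to U$ is not homotopic to a constant. For $\lambda\|H\|<1$ the functions $e_\lambda Q$ are finite and continuous, and they increase to $Q$ as $\lambda\searrow0$ \cite[Theorem~1.25]{RW}. So the compact sets $\{u~|~\|u\|=1,\ e_\lambda Q(u)\le0\}$ decrease to $\Gamma$. Fix such a $\lambda$ for which this set lies in $U$, and put $f:=e_\lambda Q$. As $f$ is positively homogeneous of degree two,
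\begin{equation}\label{rad}
u\mapsto u/\|u\|\ \text{ maps }\ W:=\{u\ne0~|~f(u)\le0\}\ \text{ into } U,\qquad\text{and }\ \Gamma\subset W.
\end{equation}

Let $Q_k:=\la a_k,\cdot\ra+\frac12\la H_k\cdot,\cdot\ra+p_k$ and $f_k:=e_\lambda Q_k$. For large $k$, the functions $T_k:=Q_k+\frac1{2\lambda}\|\cdot\|^2$ are strongly convex, and they epi-converge to the strongly convex function $T:=Q+\frac1{2\lambda}\|\cdot\|^2$. The conjugates of these functions are finite and have Lipschitz gradients, and
\[
f_k(u)=\tfrac1{2\lambda}\|u\|^2-T_k^*(u/\lambda),\qquad f(u)=\tfrac1{2\lambda}\|u\|^2-T^*(u/\lambda).
\]
Hence $\nabla f_k$ and $\nabla f$ are Lipschitz, and $f_k\to f$ and $\nabla f_k\to\nabla f$ uniformly on $2\B$. Moreover, $\nabla f_k(u)=0$ is equivalent to $u/\lambda\in\sub T_k(u)$, which is \eqref{incl}. In the same way, $\nabla f(u)=0$ only for $u=0$. By homogeneity, $\|\nabla f(u)\|\ge c\|u\|$ for some $c>0$.

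Take a smooth function $\chi$ that equals $1$ near $\B$ and vanishes outside $2\B$. Let $k$ be so large that $F:=f+\chi(f_k-f)$ satisfies $\|\nabla F\|\ge c/2$ outside $\B$. Suppose that \eqref{incl} has no solution in $\B$. Then $\inf\|\nabla F\|>0$, so the vector field $-\nabla F/\|\nabla F\|^2$ is bounded and locally Lipschitz. Its flow $\phi_t$ is globally defined and satisfies $F(\phi_t(u))=F(u)-t$. For $\alpha>\max_{2\B}(|f|+|F|)$ we have
\[
Z:=\{F\le-\alpha\}=\{f\le-\alpha\}\subset W.
\]
The map $u\mapsto\phi_{\max\{F(u)+\alpha,0\}}(u)$ retracts $\R^n$ onto $Z$, so $Z$ is nonempty and contractible. By \eqref{rad}, $U\ne\emptyset$, and therefore $\Gamma\ne\emptyset$.

Let $\ell$ be a Lipschitz constant of $\nabla f$. For $u\in\Gamma$ and $0\le t\le1/\ell$,
\[
f(u-t\nabla f(u))\le f(u)-\tfrac t2\|\nabla f(u)\|^2\le-tc^2/2.
\]
This deforms $\Gamma$ within $W$ into $\{f\le-c^2/(2\ell)\}$. A dilation carries the image, still within $W$, into $Z$, where it contracts to a point. Composing these homotopies with the map in \eqref{rad} shows that $\Gamma\to U$ is homotopic to a constant. This contradicts the choice of $U$.
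\end{proof}

We now rescale the subproblem. Given $(x,y)$ with $\sigma>0$ and a number $t>0$, put
\begin{equation}\label{ab}
a:=\frac{\nabla_xL(x,\oy)+\nabla^2_{xx}L(x,y)(\ox-x)}{t},\qquad
b:=\frac{\Phi(x)+\nabla\Phi(x)(\ox-x)-\oz+\sigma(y-\oy)}{t}.
\end{equation}
Write $s=\ox+tu$ and $q=\oy+t\eta$ in \eqref{qz}. Then $z=\oz+t(\nabla\Phi(x)u+b-\sigma\eta)$. Since $\sub h_t(w)=t^{-1}(\sub g(\oz+tw)-\oy)$, formula \eqref{mor} gives
\begin{equation}\label{scale}
\eta=\nabla e_\sigma h_t\big(\nabla\Phi(x)u+b\big),\qquad t^{-1}\nabla\psi(s)=a+\nabla^2_{xx}L(x,y)u+\nabla\Phi(x)^*\eta.
\end{equation}

\begin{Lemma}\label{lem:epi}
Assume \eqref{reg}. Let $\sigma_k,t_k>0$, $\sigma_k\to0$, and $t_k+\|B_k-B\|+\|b_k\|=o(\sqrt{\sigma_k})$. Then the functions $p_k(u):=e_{\sigma_k}h_{t_k}(B_ku+b_k)$ epi-converge to $p$.
\end{Lemma}

\begin{proof}
Let $u^k\to u$, and write $p_k(u^k)=h_{t_k}(w^k)+\frac1{2\sigma_k}\|w^k-B_ku^k-b_k\|^2$ with $w^k$ the proximal point. Since $h_{t_k}\ge0$, we have $w^k\to Bu$ along any subsequence on which $p_k(u^k)$ is bounded. Hence $\liminf p_k(u^k)\ge h(Bu)$. If $h(Bu)<\infty$, take $w_t$ from \eqref{reg} for $w=Bu$. Then
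\[
p_k(u)\le h_{t_k}(w_{t_k})+\tfrac1{2\sigma_k}\|w_{t_k}-B_ku-b_k\|^2\to h(Bu).\qedhere
\]
\end{proof}

The scale $t$ must be chosen with care. It has to be small compared with $\sqrt\sigma$, so that the multipliers stay near $\oy$. It also has to be large enough for $a$ and $b$ to be negligible.

\begin{Theorem}\label{thm:ex}
Assume \eqref{reg} and \eqref{peb}.
\begin{itemize}
\item[\rm(a)] The inclusion $0\in\sub Q(u)$ holds only for $u=0$.
\item[\rm(b)] Let $\oy$ be essential. Then for every $\ve>0$ there is $\ve'>0$ such that each $(x,y)\in\B_{\ve'}$ with $\sigma(x,y)>0$ admits an exact step $(s,q)\in\B_\ve$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take any sequence $(x^k,y^k)\to(\ox,\oy)$ with $\sigma_k:=\sigma(x^k,y^k)>0$. Such sequences exist by \eqref{peb}. Set
\[
\gamma_k:=\big(\sqrt{\sigma_k}+\|y^k-\oy\|\big)^{1/2}\to0,\qquad t_k:=\gamma_k\sqrt{\sigma_k}.
\]
Let $B_k:=\nabla\Phi(x^k)$ and $H_k:=\nabla^2_{xx}L(x^k,y^k)$, let $\psi_k$ be the model at $(x^k,y^k)$, and define $a_k,b_k$ by \eqref{ab}. Since $\|x^k-\ox\|\le C\sigma_k$, for large $k$ we have
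\[
\frac{\sigma_k}{t_k}\le\gamma_k,\quad\|a_k\|\le C\gamma_k,\quad\|B_k-B\|\le C\sigma_k,\quad\|b_k\|\le C\frac{\sigma_k(\sigma_k+\|y^k-\oy\|)}{t_k}\le C\gamma_k\sqrt{\sigma_k}.
\]
So the functions $p_k$ of Lemma~\ref{lem:epi} epi-converge to $p$.

For $u^k\in\R^n$, let $s^k:=\ox+t_ku^k$ and let $q^k=\oy+t_k\eta^k$ be given by \eqref{qz}. By \eqref{scale},
\begin{equation}\label{grad}
t_k^{-1}\nabla\psi_k(s^k)=a_k+H_ku^k+\nabla p_k(u^k).
\end{equation}
We claim that
\begin{equation}\label{near}
(s^k,q^k)\to(\ox,\oy)\quad\text{whenever $u^k$ and $\nabla p_k(u^k)$ are bounded.}
\end{equation}
Indeed, \eqref{mor} and the convexity of $p_k$ give
\[
\tfrac{\sigma_k}2\|\eta^k\|^2\le p_k(u^k)\le p_k(0)+\la\nabla p_k(u^k),u^k\ra,\qquad p_k(0)\le\frac{\|b_k\|^2}{2\sigma_k}\to0.
\]
Thus $\|q^k-\oy\|=\gamma_k\sqrt{\sigma_k}\|\eta^k\|=O(\gamma_k)$, which proves \eqref{near}.

To prove (a), let $-Hu\in\sub p(u)$. Attouch's theorem yields $u^k\to u$ with $\nabla p_k(u^k)\to-Hu$. Then $\nabla\psi_k(s^k)=o(t_k)$ by \eqref{grad}. By \eqref{near} we may apply \eqref{peb} and \eqref{st1} to get
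\[
t_k\|u^k\|\le\tau r(s^k,q^k)\le o(t_k)+C\sigma_k=o(t_k).
\]
Hence $u=0$.

If $\oy$ is essential, Proposition~\ref{prop:top} now gives, for all large $k$, points $u^k\in\B$ at which \eqref{grad} vanishes. The pairs $(s^k,q^k)$ are exact steps, and they converge to $(\ox,\oy)$ by \eqref{near}. Since the sequence $(x^k,y^k)$ was arbitrary, (b) follows.
\end{proof}

We close the section with a class of problems for which noncriticality implies all our hypotheses. Unlike (H2), it does not require $\oy$ itself to be a relative interior point. For indicator functions, the error bound below is due to Mordukhovich and Sarabi \cite[Theorem~5.10]{MS}.

\begin{Proposition}\label{prop:sc}
Let $g$ be reducible at $\oz$ and let $\Lm\cap\ri\sub g(\oz)\ne\emptyset$. If $\oy$ is noncritical, then it is essential and \eqref{eb} holds.
\end{Proposition}

\begin{proof}
Pick $y^\circ\in\Lm\cap\ri\sub g(\oz)$. Let $V$ be the subspace parallel to the affine hull of $\sub g(\oz)$, and put $E:=(B^*V)^\perp$. Since $B^*\oy=B^*y^\circ$, the set $B^*(\sub g(\oz)-\oy)$ is a neighborhood of $0$ in $E^\perp$. With $K$ from \eqref{hred}, we have $\sub g(\oz)-\oy\subset K^*\subset V$. It follows that
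\[
\{u~|~Bu\in K\}=E,\qquad B^*N_K(Bu)=B^*K^*=E^\perp\quad\text{for } u\in E.
\]
Put $\widehat H:=H+B^*GB$. Then $Q=\frac12\la\widehat H\cdot,\cdot\ra+\delta_E$, so $\oy$ is essential by Remark~\ref{rem:ess}(c). Noncriticality says that $u\in E$ and $\widehat Hu\in E^\perp$ imply $u=0$.

Suppose that \eqref{eb} fails. Then there are $(x^k,y^k)\to(\ox,\oy)$ with $t_k:=\|x^k-\ox\|+\dist(y^k,\Lm)>0$ and $r(x^k,y^k)=o(t_k)$. We may assume that $(x^k-\ox)/t_k\to u$. The points $z^k:=\prox_g(\Phi(x^k)+y^k)$ satisfy $z^k=\oz+t_kBu+o(t_k)$ and $y^k+\Phi(x^k)-z^k\in\sub g(z^k)$. Therefore
\[
y^k=\nabla\Xi(z^k)^*\mu^k+o(t_k)\quad\text{with }\ \mu^k\in\sub\vartheta(\Xi(z^k))\subset\sub\vartheta(0),\quad\mu^k\to\bar\mu.
\]
By sublinearity, $\vartheta_0(\Xi(z^k)/t_k)=\la\mu^k-\bar\mu,\Xi(z^k)/t_k\ra\to0$. Hence $\vartheta_0(JBu)=0$, that is, $u\in E$.

Let $\tilde y^k:=J^*\mu^k\in\sub g(\oz)$, so that $y^k=\tilde y^k+t_kGBu+o(t_k)$. Expanding $\nabla_xL(x^k,y^k)=o(t_k)$ gives $t_k^{-1}B^*(\oy-\tilde y^k)\to\widehat Hu$. The left-hand side lies in $E^\perp$, so $u=0$. We can thus choose $v^k\in V$ with $B^*v^k=B^*(\oy-\tilde y^k)$ and $v^k=o(t_k)$. Fix $\nu>0$ with $y^\circ+(V\cap\nu\B)\subset\sub g(\oz)$, and put $\alpha_k:=\|v^k\|/\nu$. By convexity, the point $(\tilde y^k+v^k+\alpha_ky^\circ)/(1+\alpha_k)$ belongs to $\Lm$. Its distance from $y^k$ is $o(t_k)$. Together with $u=0$, this gives $t_k=o(t_k)$, a contradiction.
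\end{proof}

\section{Solvability of Subproblems at Inessential Multipliers}\label{sec:iness}

We now ask whether the condition on $\Gamma$ is needed. The first result gives a converse to Theorem~\ref{thm:ex}(b) for a whole class of problems. The failure occurs for the given problem, with no perturbation of its data, and for every $\sigma$ satisfying \eqref{sig}.

\begin{Theorem}\label{thm:fail}
Assume \eqref{reg} and \eqref{peb}. Let $E$ be the linear span of $\dom Q$, and suppose that $H_E:=P_EHP_E$ has at most one negative eigenvalue, counted with multiplicity. If $\oy$ is inessential, then there is $d\in\R^n$ such that, for all small $\beta>0$, the pair $(\ox,\oy+\beta Bd)$ does not solve \eqref{kkt} and admits no exact step in $\B_{\ve_0}$.
\end{Theorem}

\begin{proof}
Since $\dom p\subset E$, we have $\sub p(u)+E^\perp=\sub p(u)$. So replacing $H$ by $H_E$ changes neither $Q$ nor $\sub Q$. Write $H_E=H_+-\xi\xi^*$, where $H_+$ is positive semidefinite, $\xi\in E$, and $H_+\xi=0$. Then
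\[
Q(u)=R(u)-\tfrac12\la\xi,u\ra^2,\qquad R:=\tfrac12\la H_+\cdot,\cdot\ra+p,
\]
and $R$ is convex, nonnegative, and positively homogeneous of degree two. If $u\in\Gamma$ and $\la\xi,u\ra=0$, then $u$ minimizes $R$. This gives $0\in\sub Q(u)$, contrary to Theorem~\ref{thm:ex}(a). By Remark~\ref{rem:ess}(a), $\Gamma$ is nonempty and connected. After changing the sign of $\xi$ if necessary, we therefore have
\begin{equation}\label{side}
\xi\ne0,\qquad\la\xi,u\ra>0\ \text{ whenever } u\ne0 \text{ and } Q(u)\le0.
\end{equation}

We claim that $\xi$ is not in the range of $\sub Q$. Otherwise $(1+\alpha)\xi\in\sub R(u)$ for some $u$, where $\alpha:=\la\xi,u\ra$. Homogeneity gives $2R(u)=\alpha(1+\alpha)$, so $2Q(u)=\alpha$. Then $\alpha\ge0$ by \eqref{side}. Choose a positive multiple $v$ of a point of $\Gamma$ with $\la\xi,v\ra=1+\alpha$. We obtain the contradiction
\[
\tfrac12(1+\alpha)^2\ge R(v)\ge R(u)+(1+\alpha)\la\xi,v-u\ra=\tfrac12(1+\alpha)(2+\alpha).
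\]

Put $d:=-\xi/\|\xi\|^2$. Then $Hd\in\xi+E^\perp$, so $Hd$ is not in the range of $\sub Q$ either. Also $Bd\ne0$, for otherwise $Q(d)=-\frac12$, contrary to \eqref{side}. Hence $r(\ox,\oy+\beta Bd)\ge\beta\|B^*Bd\|>0$.

Suppose that for some $\beta_k\searrow0$ there are exact steps $(s^k,q^k)\in\B_{\ve_0}$ from $(\ox,y^k)$, where $y^k:=\oy+\beta_kBd$. Let $\sigma_k:=\sigma(\ox,y^k)$. Estimates \eqref{st1} and \eqref{st2}, with $x=\ox$ and $\hat y=\oy$, give
\[
r(s^k,q^k)\le C\sigma_k\|q^k-y^k\|,\qquad\la q^k-\oy,q^k-y^k\ra\le C\sigma_k\|q^k-y^k\|^2.
\]
The second inequality implies $\|q^k-y^k\|=O(\beta_k)$. The first, with \eqref{peb}, then gives $\|s^k-\ox\|=O(t_k)$ for $t_k:=\beta_k\sigma_k$. So $v^k:=(s^k-\ox)/t_k+d$ has a cluster point $v$. For this choice of $t_k$ we have $a=0$ and $b=Bd$ in \eqref{ab}, and \eqref{scale} becomes
\[
0=\nabla^2_{xx}L(\ox,y^k)(v^k-d)+\nabla p_k(v^k),\qquad p_k:=(e_{\sigma_k}h_{t_k})\circ B.
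\]
Lemma~\ref{lem:epi} and Attouch's theorem yield $Hd\in\sub Q(v)$, a contradiction.
\end{proof}

Examples~4.4 and 4.5 of \cite{HS} are instances of this theorem with $n=1$ and $\Gamma=\{-1\}$. The second has $\ph(x)=-x^2/2$, $\Phi(x)=x$, and $g(z)=c\max\{z,0\}^2$ with $c=1$. For $0<c<1/2$ the multiplier is still noncritical, but $\Gamma=\{-1,1\}$. Theorem~\ref{thm:ex} then applies, although neither (H1) nor (H2) holds. The next example shows both behaviors at one strict minimizer.

\begin{Example}\label{ex:main}
Let $\ph=0$,
\[
\Phi(x)=(x_1^2-x_2^2,\ x_1^2+x_2^2-4x_1x_2,\ x_1,\ x_2),\qquad g(z)=|z_1|+|z_2|+\delta_{\R^2_+}(z_3,z_4).
\]
The point $\ox=0$ is the unique global minimizer, and quadratic growth holds by homogeneity. We have $\sub g(0)=[-1,1]^2\times\R^2_-$ and $\Lm=[-1,1]^2\times\{0\}^2$, so no multiplier satisfies (H2). For $\oy=(a,b,0,0)\in\Lm$,
\[
Q(u)=(b+a)u_1^2-4b\,u_1u_2+(b-a)u_2^2+\delta_{\R^2_+}(u).
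\]
Since $Q(1,0)+Q(0,1)+Q(1,1)=0$, no multiplier satisfies (H1) either.

Let $|a|\ne|b|$. A nonzero solution of $0\in Hu+N_{\R^2_+}(u)$ has $Q(u)=0$, so it lies off the axes and satisfies $Hu=0$. This is impossible because $\det H=-4(a^2+3b^2)<0$. Thus $\oy$ is noncritical, and $H$ has exactly one negative eigenvalue.

If $b<-|a|$, then $Q$ is negative at $(1,0)$ and $(0,1)$ and positive at $(1,1)$. So $\Gamma$ is disconnected, and exact steps exist near $(\ox,\oy)$ by Theorem~\ref{thm:ex}. If $b>-|a|$, then on the segment from $(1,0)$ to $(0,1)$ the function $Q$ is a polynomial of degree at most two that is positive at an endpoint. So $\Gamma$ is an arc, and Theorem~\ref{thm:fail} applies.
\end{Example}

Even when \eqref{ssqp} has no solution, it has very accurate approximate ones. The next result needs neither \eqref{reg} nor any condition on $\Gamma$. Inexact subproblems are a familiar device in Newton frameworks \cite{Fi}, and methods with other subproblems are known to converge under error bounds \cite{FFH}. Here only the equation in \eqref{ssqp} is relaxed, and the multiplier update remains exact.

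\begin{Proposition}\label{prop:inex}
Assume \eqref{eb}. There is $M>0$ such that every $(x,y)$ near $(\ox,\oy)$ with $\sigma>0$ admits a point $s$ with
\[
\|\nabla\psi(s)\|\le M\omega(\sigma)\sigma,\qquad\|s-x\|+\|q-y\|\le M\omega(\sigma).
\]
\end{Proposition}

\begin{proof}
Put $\beta:=\|H\|+2$, $H':=\nabla^2_{xx}L(x,y)$, and $B':=\nabla\Phi(x)$. Near $(\ox,\oy)$ we have $H'+\beta I\succeq I$. So $\psi+\frac\beta2\|\cdot-\ox\|^2$ has a minimizer $s$, and $\nabla\psi(s)=-\beta u$ for $u:=s-\ox$. For $\hat y\in\Lm$ with $\|y-\hat y\|\le1$, we can write
\[
B'^*(q-\hat y)=-(H'+\beta I)u-\hat a,\qquad z-\oz=B'u+\hat b-\sigma(q-\hat y),
\]
where $\hat a:=\nabla_xL(x,\hat y)+H'(\ox-x)$ and $\hat b:=\Phi(x)+B'(\ox-x)-\oz+\sigma(y-\hat y)$. Since $\nabla_xL(\ox,\hat y)=0$ and $\|x-\ox\|\le C\sigma$, both vectors have norm at most $C\sigma(\omega(\sigma)+\|y-\hat y\|)$. The inequality $\la q-\hat y,z-\oz\ra\ge0$ therefore gives
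\begin{equation}\label{in1}
\|u\|^2+\sigma\|q-\hat y\|^2\le C\sigma\big(\omega(\sigma)+\|y-\hat y\|\big)\big(\|u\|+\|q-\hat y\|\big).
\end{equation}

First take $\hat y=P_\Lm(y)$, so that $\|y-\hat y\|\le C\sigma$. As $\sigma\le1$, \eqref{in1} yields $\|u\|+\|q-\hat y\|\le C\omega(\sigma)$. This proves the second assertion and shows that $(s,q)$ is near $(\ox,\oy)$.

Next take $\hat y=P_\Lm(q)$. Then $\|y-\hat y\|\le C\omega(\sigma)$ by the previous paragraph. By \eqref{eb} and \eqref{st1}, $\|q-\hat y\|\le C(\|u\|+\sigma\omega(\sigma))$. So \eqref{in1} gives $\|u\|^2\le C\sigma\omega(\sigma)(\|u\|+\sigma\omega(\sigma))$. Hence $\|\nabla\psi(s)\|=\beta\|u\|\le C\sigma\omega(\sigma)$.
\end{proof}

\section{Convergence Results}\label{sec:conv}

We analyze the following local method. The choice $\theta=0$ gives the exact sSQP method.

\begin{Algorithm}[stabilized SQP]\label{alg}
Choose $(x^0,y^0)$, a function $\sigma$ satisfying \eqref{sig}, a tolerance function $\theta$, and a radius $\delta>0$. For $k=0,1,\dots$, stop if $r(x^k,y^k)=0$. Otherwise take any $\theta$-step $(x^{k+1},y^{k+1})$ from $(x^k,y^k)$ with
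\[
\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le\delta.
\]
\end{Algorithm}

The algorithm in \cite{HS} restricts the step length to $\kappa\sigma(x^k,y^k)$. We show that this restriction holds automatically. For exact steps and NLPs, this is \cite[Proposition~2.1(i)]{WWH}.

\begin{Proposition}[length of steps]\label{prop:len}
Assume \eqref{eb}, and suppose that $g$ is CPLQ or that $\omega(t)+\theta(t)=O(\sqrt t)$. Then there are $\ve,\kappa>0$ such that every $\theta$-step $(s,q)\in\B_\ve$ from a pair $(x,y)\in\B_\ve$ satisfies
\begin{equation}\label{loc}
\|s-x\|+\|q-y\|\le\kappa\,\sigma(x,y).
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{st1}, $r_+\le C\sigma$, and so $\|s-x\|\le C\sigma$. Let $\hat y:=P_\Lm(y)$, so that $\|y-\hat y\|\le C\sigma$.

If $\omega(t)+\theta(t)=O(\sqrt t)$, then \eqref{st1} gives $r_+^2\le C\sigma^2(\sigma+\|q-y\|^2)$. Since $\|q-y\|\le2$, \eqref{st2} implies $\|q-y\|^2\le C\sigma^2+C\sigma\|q-y\|$, and \eqref{loc} follows.

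Let $g$ be CPLQ. The graph of $\sub g$ is then a finite union of convex polyhedra \cite[Proposition~12.30]{RW}. Let $P$ be one that contains $(z,q)$. By \eqref{st3},
\[
\|z-\oz\|+\|B^*(q-\oy)\|\le C\sigma.
\]
For small $\ve$, therefore, $P$ also contains $(\oz,\oy)$. Apply Hoffman's lemma to the nonempty polyhedron $\{(z',q')\in P~|~z'=\oz,\ B^*q'=B^*\oy\}$. It gives $\tilde q\in\Lm$ with $(\oz,\tilde q)\in P$ and $\|q-\tilde q\|\le C\sigma$, with one constant for the finitely many pieces.

The segment from $(\oz,\tilde q)$ to $(z,q)$ lies in the graph of $\sub g$. So $\la\tilde q+t(q-\tilde q)-\hat y,z-\oz\ra\ge0$ for $0<t\le1$ by monotonicity. Let $t\searrow0$, and use \eqref{st3} and $B^*(\tilde q-\hat y)=0$. We obtain
\[
\sigma\la\tilde q-\hat y,q-y\ra\le\la\tilde q-\hat y,\rho\ra\le C\sigma^2\|\tilde q-\hat y\|.
\]
Since $q-y=\tilde q-\hat y+O(\sigma)$, this gives $\|\tilde q-\hat y\|\le C\sigma$, and hence \eqref{loc}.
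\end{proof}

We can now prove the main theorem. Part (a) uses no error bound for the multipliers. They are controlled instead by a Fej\'er-type inequality, as in the proximal point method \cite{Ro76}. We write $r_k:=r(x^k,y^k)$ and $\sigma_k:=\sigma(x^k,y^k)$.

\begin{Theorem}\label{thm:main}
Let $(\ox,\oy)$ solve \eqref{kkt}, and assume one of the following:
\begin{itemize}
\item[\rm(i)] \eqref{reg} and \eqref{peb} hold and $\oy$ is essential (here $\theta=0$ is allowed);
\item[\rm(ii)] \eqref{eb} holds and $\theta(t)\ge M\omega(t)$ for small $t$, with $M$ from Proposition~\ref{prop:inex}.
\end{itemize}
Then, for every sufficiently small $\delta>0$, Algorithm~\ref{alg} is well defined from all $(x^0,y^0)$ close enough to $(\ox,\oy)$. Each run stops at a point of $\{\ox\}\times\Lm$ or generates a sequence with the following properties.
\begin{itemize}
\item[\rm(a)] $(x^k,y^k)\to(\ox,y^\infty)$ for some $y^\infty\in\Lm$, with $r_{k+1}=o(r_k)$ and $\|x^k-\ox\|\le\tau r_k$.
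\item[\rm(b)] Suppose also that \eqref{eb} holds, and that $g$ is CPLQ or $\omega(t)+\theta(t)=O(\sqrt t)$. Then all steps satisfy \eqref{loc}, and $\Delta_k:=\|x^k-\ox\|+\|y^k-y^\infty\|$ satisfies
\[
\Delta_{k+1}\le C\big(\omega(\sigma_k)+\theta(\sigma_k)\big)\Delta_k,\qquad\sigma_k\le C\Delta_k.
\]
So the convergence is Q-superlinear. It is Q-quadratic if $\nabla^2\ph$ and $\nabla^2\Phi$ are locally Lipschitz and $\theta(t)=O(t)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Shrink $\ve_0$ so that \eqref{peb} and \eqref{sig} hold on $\B_{\ve_0}$, and so that $\theta(\sigma)\le1$ there whenever $\sigma>0$. In case (b), also require Proposition~\ref{prop:len} to apply on $\B_{\ve_0}$. Let $\delta\le\ve_0/2$.

Consider a $\theta$-step $(s,q)$ of length at most $\delta$ from $(x,y)\in\B_{\ve_0/2}$. It lies in $\B_{\ve_0}$, so \eqref{st1} gives
\begin{equation}\label{m1}
r(s,q)\le C\big(\theta(\sigma)+\omega(\sigma)+\|q-y\|\big)\,r(x,y).
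\end{equation}
In particular, $r(s,q)\le C\sigma$. Combine \eqref{st2} with the identity $2\la q-\hat y,q-y\ra=\|q-\hat y\|^2+\|q-y\|^2-\|y-\hat y\|^2$. This gives a constant $C_1$ such that
\begin{equation}\label{m2}
\|q-\hat y\|^2+\|q-y\|^2\le\|y-\hat y\|^2+C_1r(x,y)\quad\text{for all }\hat y\in\Lm\text{ with }\|\hat y-\oy\|\le1.
\end{equation}
Taking $\hat y=\oy$ shows that $\|q-y\|\to0$ as $(x,y)\to(\ox,\oy)$, uniformly over such steps. By \eqref{m1}, there is $\ve_1\in(0,\ve_0/2]$ such that $r(s,q)\le r(x,y)/2$ whenever $(x,y)\in\B_{\ve_1}$. Decrease $\ve_1$ so that every $(x,y)\in\B_{\ve_1}$ with $r(x,y)>0$ admits a $\theta$-step of length at most $\delta$. This is possible by Theorem~\ref{thm:ex}(b) under (i), and by Proposition~\ref{prop:inex} under (ii).

Choose $(x^0,y^0)\in\B_{\ve_1}$ with $\tau r_0+(\|y^0-\oy\|^2+2C_1r_0)^{1/2}\le\ve_1$. Suppose that the iterates up to index $k$ lie in $\B_{\ve_1}$ and that $r_k>0$. Then a next iterate exists, and every choice of it satisfies
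\[
r_{k+1}\le2^{-k-1}r_0,\qquad\|x^{k+1}-\ox\|\le\tau r_{k+1},\qquad\|y^{k+1}-\oy\|^2\le\|y^0-\oy\|^2+2C_1r_0.
\]
So it lies in $\B_{\ve_1}$, and the algorithm is well defined by induction. If it stops, then $x^k=\ox$ by \eqref{peb}, and $y^k\in\Lm$.

Otherwise $r_k\to0$ and $x^k\to\ox$, so the bounded sequence $y^k$ has a cluster point $y^\infty\in\Lm$. Summing \eqref{m2} gives $\|y^l-y^\infty\|^2\le\|y^k-y^\infty\|^2+2C_1r_k$ for $l\ge k$. Hence $y^k\to y^\infty$. Now \eqref{m1} yields $r_{k+1}=o(r_k)$, which proves (a).

In case (b), Proposition~\ref{prop:len} gives \eqref{loc}. Therefore $\Delta_k\le\kappa\sum_{j\ge k}\sigma_j\le2\kappa\kappa_2r_k$. Conversely, $r_k\le C\Delta_k$ because $r$ is locally Lipschitz. Since $\|y^{k+1}-y^k\|\le\kappa\sigma_k\le\kappa\omega(\sigma_k)$, the asserted estimates follow from \eqref{m1} and \eqref{sig}.
\end{proof}

For CPLQ functions, all hypotheses can be read off from second-order data at $(\ox,\oy)$.

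\begin{Corollary}[CPLQ functions]\label{cor:cplq}
Let $g$ be CPLQ, let $\oy$ be noncritical, and let $\delta>0$ be sufficiently small.
\begin{itemize}
\item[\rm(a)] If the set $\Gamma$ in \eqref{Gam} is not contractible, then the exact sSQP method is well defined from all starting points near $(\ox,\oy)$ and converges Q-superlinearly to a point of $\{\ox\}\times\Lm$. The rate is Q-quadratic if $\nabla^2\ph$ and $\nabla^2\Phi$ are locally Lipschitz.
\item[\rm(b)] Suppose that $H_E$ has at most one negative eigenvalue. Then the exact method is well defined from all starting points near $(\ox,\oy)$ if and only if $\Gamma$ is not contractible.
\item[\rm(c)] Let $\nabla^2\ph$ and $\nabla^2\Phi$ be locally Lipschitz, and let $\theta(t)=t^\alpha$ with $0<\alpha<1$. Then, for any $\Gamma$, Algorithm~\ref{alg} is locally well defined and converges with Q-order at least $1+\alpha$.
\end{itemize}
\end{Corollary}

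\begin{proof}
Conditions \eqref{reg} and \eqref{eb} hold by Proposition~\ref{prop:reg} and Theorem~\ref{thm:sar}. Apply Remark~\ref{rem:ess}(b) and Theorems~\ref{thm:main} and \ref{thm:fail}.
\end{proof}

Part (a) contains \cite[Theorem~5.4]{HS}. Under (H1), $\oy$ is noncritical and $\Gamma=\emptyset$. Under (H2), Proposition~\ref{prop:sc} applies. By \eqref{loc}, the two algorithms generate the same sequences near $(\ox,\oy)$ when $\kappa$ is large. Example~\ref{ex:main} shows that the extension is strict, even for polyhedral $g$ and at a global minimizer.

\begin{Corollary}[reducible functions]\label{cor:red}
Let $g$ be reducible at $\oz$, as in second-order cone and semidefinite programming, and let $\Lm\cap\ri\sub g(\oz)\ne\emptyset$. For every noncritical $\oy\in\Lm$, the exact sSQP method with small $\delta$ is well defined near $(\ox,\oy)$ and converges to a point of $\{\ox\}\times\Lm$, with $r_{k+1}=o(r_k)$. If $\nabla^2\ph$ and $\nabla^2\Phi$ are locally Lipschitz, the primal-dual iterates converge Q-quadratically.
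\end{Corollary}

\begin{proof}
Combine Propositions~\ref{prop:reg} and \ref{prop:sc} with Theorem~\ref{thm:main}.
\end{proof}

\begin{Remark}
A standard argument shows that \eqref{eb} is necessary for steps satisfying \eqref{loc}. Suppose that all solutions of \eqref{kkt} near $(\ox,\oy)$ have $x=\ox$, and that every other nearby pair admits a $\theta$-step satisfying \eqref{loc}. By \eqref{st0}, such steps at least halve the residual near $(\ox,\oy)$. Iterating them from $(x,y)$ gives a path of length at most $2\kappa\kappa_2r(x,y)$ that ends in $\{\ox\}\times\Lm$. This is \eqref{eb}. For CPLQ $g$, noncriticality is therefore necessary in the same sense.
\end{Remark}

\section{Concluding Remarks}

For CPLQ problems, the SOSC and the relative interior condition of \cite{HS} are two ways of making the set $\Gamma$ noncontractible. That property and noncriticality suffice for local superlinear convergence of the exact sSQP method. Since the existence proof relies on epi-convergence, it also covers nonpolyhedral modeling functions.

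Three limitations remain. We proved that the condition on $\Gamma$ is necessary only when $H_E$ has at most one negative eigenvalue, and we do not claim this in general. Outside the settings of Corollaries~\ref{cor:cplq} and \ref{cor:red}, the error bound is a hypothesis to be checked separately. Finally, as under (H2), the steps are stationary or nearly stationary points of a possibly nonconvex model and need not minimize it. We have not addressed how to compute them efficiently.

\end{document}
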